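\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\av}{\mathbb{E}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Minimax Estimation of Loading Spaces for Matrix-Variate Factor Time Series with Diverging White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a matrix-variate time series that is the sum of a dynamic factor component of size $\lambda$, a low-rank white noise component of size $\mu$, and a white noise with bounded covariance. Both dimensions are of order $p$ and the sample size is $T$. The available error bounds for the factor loading spaces are no smaller than $T^{-1/2}$ or deteriorate as $\mu$ grows. We construct an estimator with error $O_p\{\sqrt p/(\lambda\sqrt T)\}$ for every $\mu$, provided that the factor and noise loading spaces are separated. This is the minimax rate of the model without diverging noise, and it equals $(pT)^{-1/2}$ for strong factors. We then let the back loading spaces approach each other at an arbitrary speed. The same estimator adapts to their angle, and a matching lower bound shows that the optimal rate has four regimes. The loading spaces of the diverging noise are also estimated at their minimax rate. The upper bounds need only mixing and moment conditions.
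\end{abstract}

\noindent\textbf{Keywords}: Denoising, Factor Model, Matrix Time Series, Minimax Rate, Oblique Projection

\section{Introduction}

Many economic and environmental data sets record a table of measurements at each date, and factor models are a standard way to summarize their dynamics. When the idiosyncratic term is white, the loadings can be recovered from autocovariances. This was done for vector series by Lam, Yao and Bathia (2011), for matrix series by Wang, Liu and Chen (2019), and for tensor series by Chen, Yang and Zhang (2022). Methods based on contemporaneous covariances include Chen and Fan (2023) and Yu et al.\ (2022).

In financial data, some of the largest principal components have almost no serial correlation. To describe such data, Gao and Tsay (2023) considered the $p_1\times p_2$ series
\begin{equation}\label{eq:GT}
Y_t=L_1F_tR_1'+L_2\xi_tR_2'+\eta_t,\qquad t=1,\dots,T,
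\end{equation}
where $F_t$ is a small matrix of dynamic factors, $\xi_t$ is a small white noise matrix, and $\eta_t$ is white with bounded covariance. The first two terms have sizes $\lambda=(p_1p_2)^{(1-\delta_1)/2}$ and $\mu=(p_1p_2)^{(1-\delta_2)/2}$. For $p_1\asymp p_2\asymp p$, their Theorem 1 states that an iterative projection method estimates the factor loading spaces at the rate
\begin{equation}\label{eq:old}
p^{2\{\delta_1-\min(\delta_2,1/2)\}_+}\,T^{-1/2}.
\end{equation}
The other main benchmark is Han et al.\ (2024a). For independent Gaussian noise whose covariance has norm at most $\sigma^2$, their iterative projections have error of order $(\sigma/\lambda+\sigma^2/\lambda^2)\sqrt{p/T}$, and they give a lower bound. Without the second term of \eqref{eq:GT}, this is $\sqrt p/(\lambda\sqrt T)$. With it, $\sigma\asymp\mu$, and their bound is larger by a factor of at least $\mu$.

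The goal of this paper is to determine what the diverging noise really costs. Firstly, we show that it has no effect on the rate under the separation condition of Gao and Tsay (2023). The bound \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
\frac{\sqrt p}{\lambda\sqrt T}\asymp p^{\delta_1-1/2}\,T^{-1/2}\qquad\text{for every }\mu,
\end{equation}
and this rate is optimal. For $\delta_1=\delta_2=0$, the two earlier bounds are $T^{-1/2}$ and $\sqrt{p/T}$, whereas \eqref{eq:new} is $(pT)^{-1/2}$. A different method is needed, because orthogonally projected data cannot give \eqref{eq:new} in general, even if the true back loading matrix is used. Secondly, we remove the separation condition in one of the two modes and find the minimax rate as a function of the angle between the factor and noise loadings. Thirdly, we obtain the minimax rate for the noise loading spaces, which are the subject of the second half of their Theorem 1.

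Several ingredients have precedents. Gao and Tsay (2023) cancel the diverging noise by projection when they recover the factors, after the loadings have been estimated. Oblique projections separate the components of a CP factor model in Han et al.\ (2024b) and Chang et al.\ (2026). Those methods estimate the components that they remove, whereas our noise component need not be estimable. For vector series, Qiao et al.\ (2025) use an oversized set of standardized principal components as lagged regressors. Our final step minimizes a canonical correlation, in the tradition of Anderson and Rubin (1949) and Tiao and Tsay (1989), over the convex relaxation used by Vu et al.\ (2013). Rates that depend on a misalignment angle also arise in shared subspace estimation; see Yang and Ma (2025) and Song, Yang and Ma (2026). Our lower bound integrates out a Gaussian nuisance direction, as in Cai and Zhang (2018).

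Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\cM(U)$ for the column space of $U$. The notation $W\subset U$ means $\cM(W)\subset\cM(U)$, and $a\lesssim b$ means $a\le Cb$ for a constant $C$. For a semi-orthogonal $U$, let $\Pi_U=UU'$ and $\Pi_U^\perp=I-\Pi_U$. Two spaces of equal dimension are compared by
\[
\rho(\wh A,A)=\|\Pi_{\wh A}-\Pi_A\|=\|\Pi_{\wh A}^\perp A\|.
\]
This distance dominates the discrepancy $D$ of Gao and Tsay (2023), and it is unchanged on passing to orthogonal complements.

\section{Models and Methodology}

\subsection{Setting}

After well-conditioned matrices are absorbed into $F_t$ and $\xi_t$, Model \eqref{eq:GT} becomes
\begin{equation}\label{eq:model}
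Y_t=S_t+\eta_t,\qquad S_t=\lambda A_1F_tP_1'+\mu A_2\xi_tP_2',
\end{equation}
where $A_1,P_1,A_2,P_2$ are semi-orthogonal, $F_t$ is $r_1\times r_2$, and $\xi_t$ is $k_1\times k_2$. The four orders are fixed positive integers. The strengths $\lambda>0$ and $\mu\ge0$ are unknown and need not be powers of the dimensions. Let $B_i$ and $Q_i$ be the orthogonal complements of $A_i$ and $P_i$, and put $p=\max(p_1,p_2)$. The sines of the smallest principal angles between the factor and noise loadings are
\[
\theta_1=(1-\|A_1'A_2\|^2)^{1/2},\qquad \theta_2=(1-\|P_1'P_2\|^2)^{1/2}.
\]

\subsection{Estimation}

\subsubsection{Oblique Projections}

If $P_1'W=I_{r_2}$ and $P_2'W=0$, then
\[
Y_tW=\lambda A_1F_t+\eta_tW.
\]
The diverging noise has disappeared and the front loading is unchanged. The smallest such $W$ has norm $1/\theta_2$. It is hard to estimate directly, since $P_2$ may be weakly identified or very close to $P_1$, and any error in $P_2'W$ is multiplied by $\mu$.

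We therefore do not estimate $W$. We construct a space of bounded dimension that contains a suitable $W$, and then use a criterion that treats all directions $w$ in this space at once. If $u\perp\cM(A_1)$, then $u'Y_tw$ is uncorrelated with the past for every $w$. Its sample correlations with the past are of order $T^{-1/2}$ however large its variance is. Requiring this for all $w$ requires it in particular for the unknown best $w$.

\subsubsection{Sample Estimation}

We take $r_1$ and $r_2$ as known, and fix a number of lags $k_0\ge1$ and an integer $m\ge\max(r_1+k_1,r_2+k_2)$. Put $n=\lfloor T/16\rfloor$. For $s=0,\dots,7$, block $s$ is the set $\{(2s+1)n+1,\dots,(2s+2)n\}$, and $\av_s$ denotes the average over $t$ in this block. Let $U_0$ and $V_0$ be semi-orthogonal matrices with $p_1$ and $p_2$ rows and boundedly many columns. They are non-random or computed from block 0 and its $k_0$ lags.

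\medskip\noindent\textbf{Step 1.} For $s=1,\dots,5$, let $U_s$ be an orthonormal basis for the span of $U_{s-1}$ and $m$ leading eigenvectors of $\av_sY_t\Pi_{V_{s-1}}Y_t'$. Define $V_s$ in the same way from $V_{s-1}$ and $\av_sY_t'\Pi_{U_{s-1}}Y_t$.

\medskip\noindent\textbf{Step 2.} Let $z_{j,t}$ be the entries of $U_4'Y_tV_4$. Let $U$ be an orthonormal basis for the span of $U_5$ and the columns of all the matrices $\av_5Y_tV_4z_{j,t-k}$, $0\le k\le k_0$. Define $V$ in the same way from $V_5$ and $\av_5Y_t'U_4z_{j,t-k}$. The numbers of columns of $U$ and $V$, denoted by $d_1$ and $d_2$, are bounded.

\medskip\noindent\textbf{Step 3.} Put $Z_t=U'Y_tV$ and
\[
x_t=\{I+\av_6\vc(Z_t)\vc(Z_t)'\}^{-1/2}\vc(Z_t),\qquad M_{jk}=\av_6Z_tx_{j,t-k}\quad(1\le k\le k_0).
\]
Let $\wh\tau$ be the smallest $\tau\in\{1/T,2/T,4/T,\dots\}$ for which some symmetric $H$ satisfies
\begin{equation}\label{eq:sdp}
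0\preceq H\preceq I_{d_1},\qquad \tr H=d_1-r_1,\qquad
\sum_{j,k}M_{jk}'HM_{jk}\preceq\tau\,(I_{d_2}+\av_6Z_t'HZ_t),
\end{equation}
and let $\wh H$ be any solution. Each trial is a semidefinite feasibility problem of bounded size. The estimator $\wh A_1$ is $U$ times the matrix of eigenvectors of $\wh H$ for its $r_1$ smallest eigenvalues. The same step applied to $Z_t'$ gives $\wh P_1$.

\medskip\noindent\textbf{Step 4.} Let $U^\circ$ and $V^\circ$ be orthonormal bases for the orthogonal complements of $\cM(\wh A_1)$ in $\cM(U)$ and of $\cM(\wh P_1)$ in $\cM(V)$. Let $\wh A_2$ consist of $k_1$ leading left singular vectors of $\av_7Y_t\Pi_{V^\circ}Y_t'U^\circ$, and $\wh P_2$ of $k_2$ leading left singular vectors of $\av_7Y_t'\Pi_{U^\circ}Y_tV^\circ$. Finally, $\wh B_i$ and $\wh Q_i$ are the orthogonal complements of $\wh A_i$ and $\wh P_i$.

\medskip Only Step 4 uses the exact values of $k_1$ and $k_2$.

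\subsubsection{Initial Values}

We consider four choices, which may be combined by adding their spans. In the first two, $U_0$ is any unit vector.
\begin{itemize}
\item[(a)] $V_0$ is a given non-random matrix, as in Gao and Tsay (2023).
\item[(b)] Reshape $m^2$ leading eigenvectors of $\av_0\vc(Y_t)\vc(Y_t)'$ into $p_1\times p_2$ matrices $K_j$. Then $V_0$ consists of $4m^2$ leading eigenvectors of $\sum_jK_j'K_j$.
\item[(c)] $V_0$ spans $m$ leading eigenvectors of $\av_0Y_t'Y_t$ and $2m$ leading left singular vectors of each $\av_0Y_t'Y_{t-k}$, $1\le k\le k_0$. The matrix $U_0$ is obtained likewise from $Y_t'$. The lagged matrices are the TIPUP statistics of Chen, Yang and Zhang (2022).
\item[(d)] $(U_0,V_0)$ maximizes $\av_0\|U_0'Y_tV_0\|_F^2$ over semi-orthogonal matrices with $m$ columns. This is the least squares Tucker fit; see Zhang and Xia (2018).
\end{itemize}
Choices (a)--(c) take polynomial time. Choice (d) serves to identify the statistical limit.

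\section{Theoretical Properties}

Throughout, $p,T\to\infty$ and $p_1\asymp p_2$. The constants in the assumptions do not depend on $p$ or $T$. Write $f_t=\vc(F_t)$.

\begin{assumption}\label{a1}
The process $\{(F_t,\xi_t,\eta_t)\}$ is weakly stationary with mean zero. Its $\alpha$-mixing coefficients satisfy $\sum_k\alpha(k)^{1-2/\gamma}\le C$ for some $\gamma>2$, and its $\beta$-mixing coefficients $\beta(k)$ tend to zero as $k\to\infty$, uniformly in $p$ and $T$.
\end{assumption}

\begin{assumption}\label{a2}
Every linear form in $f_t$, $\vc(\xi_t)$ or $\vc(\eta_t)$ with a unit coefficient vector has absolute moment of order $2\gamma$ at most $C$. The three processes are mutually uncorrelated at all leads and lags, and $\xi_t$ and $\eta_t$ are serially uncorrelated.
\end{assumption}

\begin{assumption}\label{a3}
For some $c>0$, $\Cov(f_t)\succeq cI$ and $\Cov(\vc\xi_t)\succeq cI$. For all unit vectors $a$ and $b$,
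$\sum_{k=1}^{k_0}\|EF_t'af_{t-k}'\|_F^2\ge c$ and $\sum_{k=1}^{k_0}\|EF_tbf_{t-k}'\|_F^2\ge c$.
\end{assumption}

\begin{assumption}\label{a4}
$\max(\theta_1,\theta_2)\ge c_0$ for a constant $c_0\in(0,1]$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} correspond to the mixing, moment and white noise conditions of Gao and Tsay (2023), stated here for the latent processes. The $\beta$-mixing condition is an addition; it carries no rate and is used only for sample splitting. Assumption \ref{a3} makes explicit a non-degeneracy of the kind used in their eigenvalue bounds. Their Assumption 5(ii) keeps both $\theta_1$ and $\theta_2$ away from zero, whereas Assumption \ref{a4} allows either one to vanish. We impose no condition on $\mu$ or on the rows of the loading matrices. The next assumption is optional.

\begin{assumption}\label{a5}
The $\eta_t$ are independent over $t$, and $E\exp\langle K,\eta_t\rangle\le\exp(C\|K\|_F^2)$ for all $K$.
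\end{assumption}

Let $\kappa^2=1+p/T$ when Assumption \ref{a5} is in force, and $\kappa^2=1+p/\sqrt T$ otherwise. The initial values need not be consistent. They enter only through the conditions
\begin{align}
\lambda\max(\|A_1'U_0\|,\|P_1'V_0\|)/\kappa&\to_p\infty,\label{eq:S1}\\
\mu\max(\|A_2'U_0\|,\|P_2'V_0\|)/\kappa&\to_p\infty.\label{eq:S2}
\end{align}
The second is needed only for estimating the noise loadings.

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\kappa=o(\lambda)$. Then \eqref{eq:S1} holds for
\begin{itemize}
\item choice (a), if $\|P_1'V_0\|\gtrsim1$;
\item choice (b), if $p^2=o(\lambda^2\sqrt T)$;
\item choice (c) under Assumption \ref{a5}, if either $p=o(\lambda^2)$, or $p=o(\lambda^2\sqrt T)$ and both $\max_{1\le k\le k_0}\|EF_t'F_{t-k}\|$ and $\max_{1\le k\le k_0}\|EF_tF_{t-k}'\|$ are bounded away from zero;
\item choice (d) under Assumption \ref{a5}.
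\end{itemize}
Except for the second alternative for (c), the same statements give \eqref{eq:S2} when $(\lambda,P_1)$ is replaced by $(\mu,P_2)$ throughout.
\end{proposition}

The effect of the diverging noise is described by
\begin{equation}\label{eq:psi}
\psi(\theta)=\min\left\{\mu,\ \frac1\theta+\frac{\sqrt{p/T}}{\theta^2\min(\lambda,\mu)}\right\},\qquad\text{with }1/0=\infty.
\end{equation}

\begin{theorem}\label{tm1}
Suppose that Assumptions \ref{a1}--\ref{a4} and \eqref{eq:S1} hold.

(i) For every $\mu\ge0$,
\[
\rho(\wh A_1,A_1)=O_p\left(\frac{\sqrt p+\psi(\theta_2)}{\lambda\sqrt T}\right),\qquad
\rho(\wh P_1,P_1)=O_p\left(\frac{\sqrt p+\psi(\theta_1)}{\lambda\sqrt T}\right).
\]
The same bounds hold for $\wh B_1$ and $\wh Q_1$, respectively. If $\min(\theta_1,\theta_2)\ge c_0$, both bounds are $O_p\{\sqrt p/(\lambda\sqrt T)\}$.

(ii) If $\min(\theta_1,\theta_2)\ge c_0$ and \eqref{eq:S2} holds, then
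\[
\rho(\wh B_2,B_2)+\rho(\wh Q_2,Q_2)=O_p\left(\frac{\sqrt p}{\mu\sqrt T}+\frac1{\mu^2}\right).
\]
\end{theorem}

\begin{remark}
(i) In the parametrization of Gao and Tsay (2023), $\lambda\asymp p^{1-\delta_1}$ with $\delta_1<1$. Without Assumption \ref{a5}, the condition $\kappa=o(\lambda)$ reads $p^{2\delta_1-1}T^{-1/2}\to0$, and it holds whenever \eqref{eq:old} tends to zero. The eigenvalue bound in their Lemma 4 requires their initial matrix to satisfy our condition for choice (a). Thus \eqref{eq:new} is available throughout the range in which their bound is informative. It is smaller than \eqref{eq:old} by a positive power of $p$, except on the segment $\delta_1=1/2\le\delta_2$, where the two agree.

(ii) Their bound for $B_2$ and $Q_2$ is at least $p^{2\delta_2}T^{-1/2}$, a quantity assumed to vanish. Under this condition, choice (b) gives \eqref{eq:S2}. Our bound is then $p^{\delta_2-1/2}T^{-1/2}+p^{2\delta_2-2}$, which is of smaller order whenever $T=o(p^4)$. Theorem \ref{tm2}(ii) shows that the term $\mu^{-2}$ is due to a lack of identification. For very large $T$, their bound should therefore be read as concerning a population eigenspace rather than $\cM(L_2)^\perp$ itself.
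\end{remark}

We turn to optimality. For $\theta\in[0,1/2]$, let $\mathcal G(\theta)$ be the class of models
\[
Y_t=\lambda L_1F_t^0R_1'+\mu L_2\xi_t^0R_2'+\eta_t
\]
with the following properties. The four loading matrices have singular values in $[1,2]$, and their column spaces satisfy $\theta_1\ge1/2$ and $\theta_2\ge\theta$. The three processes are independent. The entries of $F_t^0$ are independent copies of $(e_t+e_{t-1})/\sqrt2$, where the $e_t$ are i.i.d.\ $N(0,1)$. The entries of the $\xi_t^0$ are i.i.d.\ $N(0,1)$, and the $\vc(\eta_t)$ are i.i.d.\ $N(0,\Sigma)$ with $\|\Sigma\|\le2$. Assumptions \ref{a1}--\ref{a5} hold uniformly over this class. We call $\epsilon$ a \emph{lower rate} for $A$ if, for some $c>0$ and all large $p$ and $T$,
\[
\inf_{\wh A}\sup_{\mathcal G(\theta)}P\{\rho(\wh A,A)\ge c\min(1,\epsilon)\}\ge1/4 .
\]

\begin{theorem}\label{tm2}
Let $\theta\in[0,1/2]$, possibly depending on $p$ and $T$.

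(i) $\sqrt p/(\lambda\sqrt T)$ is a lower rate for $A_1$. If $k_2\ge r_2$, so is $\{\sqrt p+\psi(\theta)\}/(\lambda\sqrt T)$.

(ii) $\sqrt p/(\mu\sqrt T)+\mu^{-2}$ is a lower rate for $A_2$, and hence for $B_2$.

(iii) If $k_2\ge r_2$, then $\mu/(\lambda\sqrt T)$ is a lower rate for $A_1$ among estimators based on the projected series $\{Y_tP_1\}$, with $P_1$ known.
\end{theorem}

\begin{remark}
(i) Let $\lambda\to\infty$ and $k_2\ge r_2$. The minimax rate for $\cM(A_1)$ over $\mathcal G(\theta)$ is then
\[
\min\left\{1,\ \frac{\sqrt p+\psi(\theta)}{\lambda\sqrt T}\right\},
\]
with no restriction on $\mu$ or on the ratio $p/T$. Indeed, $\psi$ is non-increasing, and Theorem \ref{tm1} applies with choice (d) if $\lambda^2T/p\to\infty$. Along a subsequence on which $\lambda^2T/p$ is bounded, the rate is of order one. For fixed $\theta>0$, the condition $k_2\ge r_2$ is not needed. The back loading is covered by transposition.

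(ii) To see the four regimes, take $\delta_1=\delta_2=0$ and $T=o(p)$. The minimax rate is
\[
\begin{cases}
(pT)^{-1/2}, & \text{if } \theta\ge p^{-1/2},\\
\theta^{-1}p^{-1}T^{-1/2}, & \text{if } (pT)^{-1/2}\le\theta\le p^{-1/2},\\
\theta^{-2}p^{-3/2}T^{-1}, & \text{if } p^{-3/4}T^{-1/4}\le\theta\le(pT)^{-1/2},\\
T^{-1/2}, & \text{if } \theta\le p^{-3/4}T^{-1/4}.
\end{cases}
\]
In the first regime the noise is cancelled at no cost. In the second, the cost is the norm of the oblique projection. In the third, the direction of that projection can be learned only in part. In the fourth, cancellation does not help.

(iii) By Theorem \ref{tm2}(iii), orthogonal projection onto $P_1$ loses at least a factor $\mu/\sqrt p\asymp p^{1/2-\delta_2}$ when $\delta_2<1/2$ and $k_2\ge r_2$, however the projected series is analysed.
\end{remark}

\section{Concluding Remarks}

A low-rank white noise of any strength leaves the optimal rate for the front loading space unchanged if the back loading spaces are separated, and conversely. When they are not separated, the loss is given by \eqref{eq:psi}. We have not treated the case in which both angles vanish, or serially correlated $\eta_t$, and we do not know whether $\psi$ is sharp when $k_2<r_2$. For the weakest factors, our guarantee needs an informative initial matrix or the least squares start. Finally, the sample splitting and the sizes of the working spaces were chosen for the proofs. Their finite-sample behaviour has not been examined.

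\appendix
\section{Appendix: Proofs}

Lemma \ref{l1} collects the stochastic bounds needed for Theorem \ref{tm1}, and the rest of its proof is deterministic. Lemmas \ref{l2}--\ref{l4} describe the spaces built in Steps 1 and 2, and Lemma \ref{l5} analyses Step 3. The constants $c,C>0$ may change from line to line. Note that $1+\sqrt{p/T}\lesssim\kappa\lesssim\sqrt p$, and that \eqref{eq:S1} implies $\kappa=o(\lambda)$.

We use two standard facts. First, suppose that $Y=S+N$, that $\operatorname{rank}S\le j$, and that $\cM(U)$ contains $j$ leading left singular vectors of $Y$. By Weyl's inequality the $(j+1)$-th singular value of $Y$ is at most $\|N\|$, so
\begin{equation}\label{eq:weyl}
\|\Pi_U^\perp Y\|\le\|N\|,\qquad\|\Pi_U^\perp S\|\le2\|N\|.
\end{equation}
Second, the unit sphere of $\mathbb R^j$ has a $1/4$-net with at most $9^j$ points (Vershynin, 2018, Section 4.2). The norm of a bilinear or trilinear form is at most four times its largest absolute value on such nets. Hence, if its values at unit vectors are uniformly sub-Gaussian, its squared norm is $O_p$ of the sum of its dimensions. We call this the net bound.

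The eight blocks, each extended by $k_0$ lags, are at least $n-k_0$ apart. Applying the definition of $\beta$-mixing seven times shows that their joint law is within $7\beta(n-k_0)\to0$ of the product of the marginals in total variation. We may therefore treat the blocks as independent.

The matrices entering block $s$ are $(U_{s-1},V_{s-1})$ for $1\le s\le5$, $(U,V)$ for $s=6,7$, and none for $s=0$. Within a block, let $\bar U$ be an orthonormal basis for the span of $A_1$, $A_2$ and the first entering matrix. Let $\bar V$ be one for the span of $P_1$, $P_2$ and the second. The vector
\[
h_t=(f_t',\ \vc(\xi_t)',\ \vc(\bar U'\eta_t\bar V)')'
\]
has bounded dimension. Expectations treat $\bar U$ and $\bar V$ as fixed.

\begin{lemma}\label{l1}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $\varepsilon>0$. For large $T$, with probability at least $1-\varepsilon$, the following bounds hold in every block. They hold for $0\le k\le k_0$, for $v_t=\vc(\eta_t\bar V)$ and $v_t=\vc(\eta_t'\bar U)$, and for all $K\in\mathbb R^{p_1\times p_2}$, with $C$ depending on $\varepsilon$:
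\begin{align}
\|\av_sh_th_{t-k}'-Eh_th_{t-k}'\|&\le CT^{-1/2},\label{eq:hh}\\
\|\av_sv_th_{t-k}'-Ev_th_{t-k}'\|&\le C\sqrt{p/T},\label{eq:vh}\\
\|\av_s\eta_t\Pi_{\bar V}\eta_t'\|+\|\av_s\eta_t'\Pi_{\bar U}\eta_t\|&\le C\kappa^2,\label{eq:vv}\\
\av_s\langle K,S_t\rangle^2&\ge c\,(\lambda^2\|A_1'KP_1\|_F^2+\mu^2\|A_2'KP_2\|_F^2).\label{eq:low}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Condition on the earlier blocks. By Assumption \ref{a2}, a product of two unit linear forms has a bounded moment of order $\gamma$. Davydov's (1968) inequality $|\Cov(X,X^*)|\le C\alpha^{1-2/\gamma}\|X\|_{L^\gamma}\|X^*\|_{L^\gamma}$ then shows that the block average of such a product has variance $O(1/T)$. Summing over entries and using Markov's inequality gives \eqref{eq:hh} and \eqref{eq:vh}.

The matrices in \eqref{eq:vv} have $O(p^2)$ entries and expectations of bounded norm, so the same argument bounds them by $C(1+p/\sqrt T)$. Under Assumption \ref{a5}, apply instead the net bound to the $p_1\times n$ matrix with columns $\eta_tv$, for each column $v$ of $\bar V$, and likewise for $\bar U$. This gives $C(1+p/T)$.

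Finally, by \eqref{eq:hh} and Assumptions \ref{a2} and \ref{a3}, the sample second moment matrix of $(f_t',\vc(\xi_t)')'$ is at least $cI$ for large $T$. This gives \eqref{eq:low}. $\Box$

\medskip
The expectations in \eqref{eq:hh} and \eqref{eq:vh} have bounded norms, and $\xi_t$ and $\eta_t$ are uncorrelated with $h_{t-k}$ for $k\ge1$. Until the end of the proof of Theorem \ref{tm1}, we impose its assumptions, take $T$ large, and work on the event of Lemma \ref{l1}.

Put $\omega_1=\lambda$ and $\omega_2=\mu$. For $1\le s\le5$, place the matrices $n^{-1/2}Y_tV_{s-1}$ of block $s$ side by side. The part due to $S_t$ has rank at most $m$. By \eqref{eq:weyl} and \eqref{eq:vv}, $\av_s(u'S_tv)^2\lesssim\kappa^2$ for all unit vectors $u\perp\cM(U_s)$ and $v\in\cM(V_{s-1})$. Take $K=uv'$ in \eqref{eq:low} and maximize over $u$ and $v$. Together with the transposed argument, this gives, for $i=1,2$ and a constant $C_1\ge1$,
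\begin{equation}\label{eq:pca}
\omega_i\|\Pi_{U_s}^\perp A_i\|\,\|P_i'V_{s-1}\|\le C_1\kappa,\qquad
\omega_i\|\Pi_{V_s}^\perp P_i\|\,\|A_i'U_{s-1}\|\le C_1\kappa .
\end{equation}
Call component $i$ \emph{visible at $s$} if $\omega_i\max(\|A_i'U_s\|,\|P_i'V_s\|)\ge8C_1\kappa/c_0$. The spaces are nested, so visibility at $s$ implies visibility at $s+1$. By \eqref{eq:S1}, after discarding an event of vanishing probability, component 1 is visible at 0. We say that we are in Case I if component 2 is not visible at 2, and in Case II otherwise. In Case II, $\mu\ge1$.

\begin{lemma}\label{l2}
If component $i$ is visible at $s\le2$, then
\begin{equation}\label{eq:cont}
\|\Pi^\perp_{U_{s+2}}A_i\|\le c_0/4,\qquad\|\Pi^\perp_{V_{s+2}}P_i\|\le c_0/4.
\end{equation}
Moreover, there are matrices $G\subset U_4$ and $W\subset V_4$ of bounded norm with $A_1'G=I$, $P_1'W=I$, and the following properties.
\begin{itemize}
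\item[(i)] In Case I, $\mu\|P_2'W\|\lesssim\kappa$.
\item[(ii)] In Case II with $\theta_2\ge c_0$, $P_2'W=0$.
\item[(iii)] In Case II with $\theta_1\ge c_0$, $A_2'G=0$. There are also $G_2\subset U_4$ and $W_2\subset V_4$ of bounded norm with $A_1'G_2=0$, $A_2'G_2=I$ and $P_2'W_2=I$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} By symmetry, suppose that $\omega_i\|P_i'V_s\|\ge8C_1\kappa/c_0$. Then \eqref{eq:pca} gives $\|\Pi^\perp_{U_{s+1}}A_i\|\le c_0/8$, so $\|A_i'U_{s+1}\|\ge1/2$. A second use of \eqref{eq:pca} gives $\|\Pi^\perp_{V_{s+2}}P_i\|\le2C_1\kappa/\omega_i\le c_0/4$. This proves \eqref{eq:cont}.

Define the dual of a matrix $A$ in $U_s$ as $\Pi_{U_s}A(A'\Pi_{U_s}A)^{-1}$. Multiplying it on the left by $A'$ gives $I$, and its norm is bounded if $A'\Pi_{U_s}A\succeq cI$. In Case I, let $G$ and $W$ be the duals of $A_1$ in $U_2$ and of $P_1$ in $V_2$. They are bounded by \eqref{eq:cont}, and $\mu\|P_2'W\|\lesssim\mu\|P_2'V_2\|\lesssim\kappa$.

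In Case II, the bound $c_0/4$ holds for all four loading matrices with respect to $U_4$ and $V_4$. If $\theta_1\ge c_0$, put $A=[A_1,A_2]$. The smallest eigenvalue of $A'A$ is $1-\|A_1'A_2\|\ge\theta_1^2/2$, so $A'\Pi_{U_4}A\succeq(c_0^2/2-c_0^2/8)I$. Let $[G,G_2]$ be the dual of $A$ in $U_4$, and $W_2$ the dual of $P_2$ in $V_4$. If $\theta_1<c_0$, let $G$ be the dual of $A_1$ in $U_4$. Similarly, let $W$ be the first $r_2$ columns of the dual of $[P_1,P_2]$ in $V_4$ if $\theta_2\ge c_0$, and the dual of $P_1$ in $V_4$ otherwise. $\Box$

\medskip
By Assumption \ref{a4}, one of (i)--(iii) always applies, so $\mu\|A_2'G\|\|P_2'W\|\lesssim\kappa$. In blocks 5 and 6 we can therefore write
\[
g_t:=\lambda^{-1}\vc(G'Y_tW)=f_t+\Theta h_t,\qquad\|\Theta\|\lesssim\kappa/\lambda\to0.
\]
It follows from \eqref{eq:hh} and Assumption \ref{a3} that, for $s=5,6$ and all vectors $a$ and $b$,
\begin{equation}\label{eq:rel}
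\sum_{k=1}^{k_0}\|\av_sF_t'ag_{t-k}'\|_F^2\ge c\|a\|^2,\qquad
\sum_{k=1}^{k_0}\|\av_sF_tbg_{t-k}'\|_F^2\ge c\|b\|^2 .
\end{equation}

\begin{lemma}\label{l3}
$\|\Pi_U^\perp A_1\|\lesssim\sqrt p/(\lambda\sqrt T)$.
\end{lemma}

\noindent{\bf Proof.} The entries $g_{j,t}$ are linear combinations of the variables $z_{j,t}$ of Step 2, and $W\subset V_4$. Hence $\av_5Y_tWg_{j,t-k}\subset U$. Place these matrices side by side for all $j$ and $1\le k\le k_0$. Since $Y_tW=\lambda A_1F_t+\mu A_2\xi_tP_2'W+\eta_tW$, the result has the form $\lambda A_1\Phi+\mu A_2\Xi+N$. By \eqref{eq:rel}, \eqref{eq:hh} and \eqref{eq:vh},
\[
\Phi\Phi'\succeq cI,\qquad\|\Xi\|\lesssim\|P_2'V_4\|/\sqrt T,\qquad\|N\|\lesssim\sqrt{p/T}.
\]
Multiplying by $\Pi_U^\perp$ and using \eqref{eq:pca} with $s=5$, we obtain
\[
\lambda\|\Pi_U^\perp A_1\|\lesssim\frac{\mu\|\Pi_{U_5}^\perp A_2\|\|P_2'V_4\|+\sqrt p}{\sqrt T}\lesssim\frac{\kappa+\sqrt p}{\sqrt T}\lesssim\sqrt{p/T}.\qquad\Box
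\]

\begin{lemma}\label{l4}
Let $q=\min\{\|W_*\|+\mu\|P_2'W_*\|:\ W_*\subset V,\ P_1'W_*=I\}$. Then $\min(q,\lambda\sqrt T)\lesssim\sqrt p+\psi(\theta_2)$.
\end{lemma}

\noindent{\bf Proof.} The choice $W_*=W$ always gives $q\lesssim1+\mu$. In situations (i) and (ii) of Lemma \ref{l2} it gives $q\lesssim\kappa\lesssim\sqrt p$. It remains to treat situation (iii), where $\mu\ge1$ and
\[
Y_t'G=\lambda P_1F_t'+\eta_t'G,\qquad Y_t'G_2=\mu P_2\xi_t'+\eta_t'G_2 .
\]
We first find approximations to $P_1$ and $P_2$ in $\cM(V)$ whose errors are especially small in the directions of $\bar V$ (of block 5).

Place the matrices $\av_5Y_t'Gg_{j,t-k}\subset V$, $1\le k\le k_0$, side by side. The result is $\lambda P_1\Phi+N$, where $\Phi\Phi'\succeq cI$ by \eqref{eq:rel}, $\|N\|\lesssim\sqrt{p/T}$ by \eqref{eq:vh}, and $\|\bar V'N\|\lesssim T^{-1/2}$ by \eqref{eq:hh}. Thus $P_1+\Delta_1\subset V$ with $\Delta_1=\lambda^{-1}N\Phi'(\Phi\Phi')^{-1}$.

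Next put $\zeta_t=\mu^{-1}G_2'Y_tW_2=\xi_t+\mu^{-1}G_2'\eta_tW_2$. Since Step 2 includes lag zero,
\[
\av_5Y_t'G_2\zeta_t=\mu P_2\Psi+N_2\subset V,\qquad\Psi=\av_5\xi_t'\zeta_t,\quad N_2=\av_5\eta_t'G_2\zeta_t .
\]
Here $\Psi=E\xi_t'\xi_t+O(T^{-1/2})$ has a bounded inverse, and $\|E\eta_t'G_2\zeta_t\|\lesssim\mu^{-1}$. Hence $\|N_2\|\lesssim\mu^{-1}+\sqrt{p/T}$ and $\|\bar V'N_2\|\lesssim\mu^{-1}+T^{-1/2}$. Thus $P_2+\Delta_2\subset V$ with $\Delta_2=\mu^{-1}N_2\Psi^{-1}$.

Let $P=[P_1,P_2]$, $\Delta=[\Delta_1,\Delta_2]$ and $\nu=\{\min(\lambda,\mu)\sqrt T\}^{-1}$. We have shown that, for a constant $C_2$,
\[
P+\Delta\subset V,\qquad\|\Delta\|\le C_2(\mu^{-2}+\sqrt p\,\nu),\qquad\|\bar V'\Delta\|\le C_2(\mu^{-2}+\nu).
\]
If $\theta_2<3C_2(\mu^{-2}+\nu)$, then $\theta_2\lesssim\mu^{-1}+(\lambda\sqrt T)^{-1}$. Hence $\psi(\theta_2)\gtrsim\min(\mu,\lambda\sqrt T)$, and $q\lesssim1+\mu$ suffices.

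Otherwise, write the polar decomposition $P=\check PJ$, where $\check P\subset\bar V$ is semi-orthogonal and $J=(P'P)^{1/2}$ satisfies $\|J^{-1}\|\le\sqrt2/\theta_2$. Put $X=(P+\Delta)J^{-1}=\check P+\Delta J^{-1}\subset V$. Then
\[
\|\check P'X-I\|\le\sqrt2/3,\qquad\|X\|\lesssim1+\sqrt p\,\nu/\theta_2 .
\]
The matrix $X^*=X(\check P'X)^{-1}J^{-1}\subset V$ satisfies $P'X^*=I$. Its first $r_2$ columns form a matrix $W_*$ with $P_1'W_*=I$ and $P_2'W_*=0$. Therefore $q\lesssim\theta_2^{-1}+\sqrt p\,\nu\,\theta_2^{-2}$. Combined with $q\lesssim1+\mu$, this gives $q\lesssim1+\psi(\theta_2)$. $\Box$

\begin{lemma}\label{l5}
$\rho(\wh A_1,A_1)\lesssim\|\Pi_U^\perp A_1\|+q/(\lambda\sqrt T)$.
\end{lemma}

\noindent{\bf Proof.} We work in block 6 and put $\wt A_i=U'A_i$ and $\wt P_i=V'P_i$. By \eqref{eq:cont}, $\wt A_1'\wt A_1\succeq I/2$. For $K\in\mathbb R^{d_1\times d_2}$, we have $\langle K,Z_t\rangle=\ell(K)'h_t$ with
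\[
\|\ell(K)\|^2=\lambda^2\|\wt A_1'K\wt P_1\|_F^2+\mu^2\|\wt A_2'K\wt P_2\|_F^2+\|K\|_F^2 .
\]
Uniformly in $K$,
\begin{equation}\label{eq:equiv}
\|K\|_F^2+\av_6\langle K,Z_t\rangle^2\asymp\|\ell(K)\|^2 .
\end{equation}
The upper bound follows from \eqref{eq:hh}. The lower bound follows from \eqref{eq:low} and the inequality $\av_6\langle UKV',S_t\rangle^2\le2\av_6\langle K,Z_t\rangle^2+C\|K\|_F^2$.

Write $\vc(K)=\{I+\av_6\vc(Z_t)\vc(Z_t)'\}^{-1/2}b$. Then $\langle K,Z_t\rangle=b'x_t$, and the left side of \eqref{eq:equiv} equals $\|b\|^2$. This has two consequences. Each $x_{j,t}$ is a linear form in $h_t$ with bounded coefficients. Also, each $g_{j,t}$ equals $\langle K,Z_t\rangle$ for some $K$ with $\|\ell(K)\|\lesssim1$, so it is a linear form in $x_t$ with bounded coefficients. The second consequence and \eqref{eq:rel} give
\begin{equation}\label{eq:relx}
\sum_{j,k}\|\av_6F_t'a\,x_{j,t-k}\|^2\ge c\|a\|^2\qquad\text{for all }a.
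\end{equation}
The first consequence and \eqref{eq:hh} give, for all $u\in\mathbb R^{d_1}$ and $w\in\mathbb R^{d_2}$,
\begin{equation}\label{eq:M}
\big|u'M_{jk}w-\lambda\av_6(u'\wt A_1F_t\wt P_1'w)x_{j,t-k}\big|\lesssim\sigma(u,w)/\sqrt T,
\end{equation}
where $\sigma^2(u,w)=\mu^2\|\wt A_2'u\|^2\|\wt P_2'w\|^2+\|u\|^2\|w\|^2\le\|\ell(uw')\|^2$.

We next bound $\wh\tau$. Let $H_0$ be the orthogonal projector onto $\cM(\wt A_1)^\perp$. For a unit vector $u$ in its range, \eqref{eq:M} and \eqref{eq:equiv} yield
\[
\sum_{j,k}(u'M_{jk}w)^2\lesssim T^{-1}\{\|w\|^2+\av_6(u'Z_tw)^2\}\qquad\text{for all }w.
\]
Summing over an orthonormal basis of the range shows that $H_0$ satisfies \eqref{eq:sdp} with $\tau=C/T$. Hence $\wh\tau\lesssim1/T$.

Now let $W_*$ attain $q$, and let $w_1,\dots,w_{r_2}$ be the columns of $V'W_*$. The vectors $\wt P_1'w_i$ form the standard basis of $\mathbb R^{r_2}$. Moreover, $\|w_i\|\le q$ and $\sigma(u,w_i)\le q\|u\|$. By \eqref{eq:equiv}--\eqref{eq:M}, for every $u$,
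\begin{align*}
\sum_{i,j,k}(u'M_{jk}w_i)^2&\ge c\lambda^2\|\wt A_1'u\|^2-Cq^2\|u\|^2/T,\\
\sum_i\av_6(u'Z_tw_i)^2&\le C\lambda^2\|\wt A_1'u\|^2+Cq^2\|u\|^2 .
\end{align*}
Write $\wh H=\sum_lu_lu_l'$, where $\sum_l\|u_l\|^2=d_1-r_1$ is bounded, and put $e^2=\tr(\wt A_1'\wh H\wt A_1)$. Evaluate the last inequality of \eqref{eq:sdp} at each $w_i$ and sum over $i$. The two displays above give
\[
c\lambda^2e^2-Cq^2/T\le(C/T)(\lambda^2e^2+q^2).
\]
For large $T$, it follows that $e\lesssim q/(\lambda\sqrt T)$.

Finally, since $\tr\wh H^2\le\tr\wh H=\tr H_0$ and $I-H_0\preceq2\wt A_1\wt A_1'$,
\[
\|\wh H-H_0\|_F^2\le2\tr\{\wh H(I-H_0)\}\le4e^2 .
\]
Let $H_1$ be the projector onto the $d_1-r_1$ leading eigenvectors of $\wh H$. It is a projector of that rank nearest to $\wh H$ in Frobenius norm, so $\|H_1-H_0\|_F\le4e$. Now $\Pi_{\wh A_1}=U(I-H_1)U'$. The matrix $U(I-H_0)U'$ projects onto $\cM(\Pi_UA_1)$, whose distance from $\cM(A_1)$ is $\|\Pi_U^\perp A_1\|$. The triangle inequality completes the proof. $\Box$

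\medskip
\noindent{\bf Proof of Theorem \ref{tm1}.} (i) Since $\rho\le1$ and $\varepsilon$ in Lemma \ref{l1} is arbitrary, Lemmas \ref{l3}--\ref{l5} give the bound for $\wh A_1$. The assumptions and the procedure are invariant under transposition, which gives the bound for $\wh P_1$. If $\theta\ge c_0$, then $\psi(\theta)\le1$ for $\mu\le1$ and $\psi(\theta)\lesssim1+\sqrt{p/T}$ for $\mu>1$. In both cases $\psi(\theta)\lesssim\sqrt p$.

(ii) Put $\varsigma=\sqrt{p/T}$. By \eqref{eq:S2}, $1+\varsigma=o(\mu)$, and Case II holds with probability tending to one. By the proof of (i),
\[
\lambda\|P_1'V^\circ\|\le\lambda\rho(\wh P_1,P_1)\lesssim\varsigma,\qquad\rho(\wh A_1,A_1)\lesssim\varsigma/\lambda\to0 .
\]
Let $A^\circ=U^{\circ\prime}A_2$ and $P^\circ=V^{\circ\prime}P_2$. For a unit vector $a$, \eqref{eq:cont} gives
\[
\|A^\circ a\|^2=1-\|\Pi_U^\perp A_2a\|^2-\|\wh A_1'A_2a\|^2\ge\theta_1^2-c_0^2/16-\rho(\wh A_1,A_1)\ge c_0^2/2,
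\]
and the same bound holds for $P^\circ$. Write
\[
Y_tV^\circ=\mu A_2\xi_tP^{\circ\prime}+N_t,\qquad N_t=(\lambda A_1F_tP_1'+\eta_t)V^\circ .
\]
The first matrix in Step 4 is then $\mu A_2\Gamma+N$, where
\begin{align*}
\Gamma&=\mu\,\av_7(\xi_tP^{\circ\prime}P^\circ\xi_t')A^{\circ\prime}+\av_7\xi_tP^{\circ\prime}N_t'U^\circ,\\
N&=\mu\,\av_7(N_tP^\circ\xi_t')A^{\circ\prime}+\av_7N_tN_t'U^\circ .
\end{align*}
The entries of $N_t'U^\circ$ are linear forms in $h_t$ with coefficients $O(1+\varsigma)$. By \eqref{eq:hh} and Assumption \ref{a3}, the $k_1$-th singular value of $\Gamma$ is therefore at least $c\mu-C(1+\varsigma)\gtrsim\mu$. By \eqref{eq:hh} and \eqref{eq:vh}, $\|\av_7N_th_{j,t}\|\lesssim1+\varsigma$ for every $j$. This improves to $O(\varsigma)$ when $h_{j,t}$ is an entry of $\xi_t$, because the expectation is then zero. Thus $\|N\|\lesssim\mu\varsigma+(1+\varsigma)^2\lesssim\mu\varsigma+1$, and \eqref{eq:weyl} yields
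\[
\rho(\wh B_2,B_2)=\|\Pi^\perp_{\wh A_2}A_2\|\lesssim\|N\|/\mu^2\lesssim\varsigma/\mu+\mu^{-2}.
\]
The bound for $\wh Q_2$ follows by transposition. $\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop}.} Since $\kappa=o(\lambda)$, it suffices to bound $\|P_1'V_0\|$ or $\|A_1'U_0\|$ away from zero with probability tending to one. For (a) this is assumed. For the other choices we use Lemma \ref{l1} in block 0.

(b) The entrywise variance bound in the proof of Lemma \ref{l1} gives $\|\av_0\vc(\eta_t)\vc(\eta_t)'\|=O_p(1+p^2/\sqrt T)=o_p(\lambda^2)$. The vectors $\vc(S_t)$ span at most $m^2$ dimensions. By \eqref{eq:weyl} and \eqref{eq:low}, $\|A_1'KP_1\|_F=o_p(1)$ uniformly over all $K$ with $\|K\|_F=1$ that are orthogonal to every $K_j$. Let $a$ and $b$ be the first columns of $A_1$ and $P_1$, and let $M=\sum_jK_j'K_j$. With probability tending to one, $b'Mb\ge\sum_j\langle K_j,ab'\rangle^2\ge1/2$. Since $\tr M=m^2$, all eigenvalues of $M$ after the first $4m^2$ are at most $1/4$. Hence $1/2\le m^2\|V_0'b\|^2+1/4$, so $\|P_1'V_0\|\ge1/(2m)$.

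(c) The net bound for the $p_2\times np_1$ matrix formed by the $\eta_t'$ gives $\|\av_0\eta_t'\eta_t\|=O_p(p)$. By \eqref{eq:weyl} and \eqref{eq:low},
\begin{equation}\label{eq:c}
\lambda\|\Pi_{V_0}^\perp P_1\|+\mu\|\Pi_{V_0}^\perp P_2\|=O_p(\sqrt p).
\end{equation}
This settles the case $p=o(\lambda^2)$.

For the second alternative we may assume $\theta_2\ge c_0$, by symmetry. We first show that $\|\av_0\eta_t'\eta_{t-k}\|=O_p(p/\sqrt T)$ for $1\le k\le k_0$. Fix unit vectors $u$ and $v$, put $y=\eta_{t-k}v$, and let $\chi$ be an independent standard normal vector. For $|s|\le c$,
\[
Ee^{s(\eta_tu)'y}\le Ee^{Cs^2\|y\|^2}=Ee^{\sqrt{2C}s\chi'y}\le Ee^{2C^2s^2\|\chi\|^2}\le e^{C's^2p}.
\]
According to the parity of $\lfloor t/k\rfloor$, the sum of the $(\eta_tu)'\eta_{t-k}v$ splits into two sums of independent terms. Chernoff's bound with $s=\pm n^{-1/2}$ shows that each exceeds $C_3p\sqrt n$ in absolute value with probability at most $2e^{(C'-C_3)p}$. A union bound over the nets, with $C_3$ large, proves the claim.

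The matrix $\Omega_k=\av_0Y_t'Y_{t-k}$ differs from $\av_0\eta_t'\eta_{t-k}$ by a matrix of rank at most $2m$. By \eqref{eq:weyl}, $\|\Pi_{V_0}^\perp\Omega_k\|=O_p(p/\sqrt T)$. Let $P=[P_1,P_2]$, and let $W_0$ be the first $r_2$ columns of $P(P'P)^{-1}$. Then $\|W_0\|\lesssim1$ and $Y_{t-k}W_0=\lambda A_1F_{t-k}+\eta_{t-k}W_0$. By \eqref{eq:hh}, \eqref{eq:vh} and the claim,
\[
\Omega_kW_0=\lambda^2P_1\{EF_t'F_{t-k}+O_p(T^{-1/2})\}+\mu P_2\,O_p(\lambda/\sqrt T)+O_p(\lambda\sqrt{p/T}+p/\sqrt T).
\]
Multiplying by $\Pi_{V_0}^\perp$ and using \eqref{eq:c} for the second term gives
\[
\|\Pi_{V_0}^\perp P_1EF_t'F_{t-k}\|=O_p\left(\frac1{\sqrt T}+\frac{\sqrt p}{\lambda\sqrt T}+\frac p{\lambda^2\sqrt T}\right)=o_p(1).
\]
For some $k$ we have $\|EF_t'F_{t-k}\|\gtrsim1$. Hence a unit vector of $\cM(P_1)$ lies within $o_p(1)$ of $\cM(V_0)$, and $\|P_1'V_0\|\to_p1$.

(d) The sequence $\wh S_t=\Pi_{U_0}Y_t\Pi_{V_0}$ is the least squares fit among sequences with common column and row spaces of dimension at most $m$, and $S_t$ is such a sequence. With $D_t=\wh S_t-S_t$, it follows that $\av_0\|D_t\|_F^2\le2\av_0\langle D_t,\eta_t\rangle$. The $D_t$ have common column and row spaces of dimension at most $2m$. The Cauchy--Schwarz inequality and the net bound for the $p_1\times p_2\times n$ noise array give
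\[
\av_0\|D_t\|_F^2\le16m^2\sup_{\|u\|=\|v\|=1}\av_0(u'\eta_tv)^2=O_p(\kappa^2).
\]
Since $S_tv=-D_tv$ for $v\perp\cM(V_0)$, \eqref{eq:low} gives $\lambda\|\Pi_{V_0}^\perp P_1\|+\mu\|\Pi_{V_0}^\perp P_2\|=O_p(\kappa)$, which suffices.

Apart from the second alternative in (c), these arguments treat the two components alike. They therefore also prove the statements about \eqref{eq:S2}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{tm2}.} We use two standard bounds (Tsybakov, 2009, Chapter 2). By Fano's inequality, a test among $M$ laws with pairwise Kullback--Leibler divergences at most $\frac12\log M$ has average error at least $1/4$ when $M\ge16$. By Pinsker's inequality, a test between two laws with divergence at most $1/8$ has average error at least $3/8$. Revealing latent variables can only increase a divergence, and a sum of two lower rates is a lower rate.

Unless stated otherwise, $\Sigma=I$. We start from a semi-orthogonal matrix $[L_1,L_2]$ and write $a$ and $b$ for the first columns of $L_1$ and $L_2$. In all perturbations $0<\epsilon\le1$, so the conditions on $\theta_1$ and on the singular values of $L_1$ and $L_2$ are preserved.

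\smallskip\emph{The terms containing $\sqrt p$.} Let $[R_1,R_2]$ be semi-orthogonal. Take $N\asymp p$ orthonormal vectors orthogonal to $[L_1,L_2]$. By the Varshamov--Gilbert bound, there are at least $2^{N/8}$ combinations $v$ of them, with coefficients $\pm N^{-1/2}$, whose pairwise squared distances are at least $1/2$. Replace $a$ by $a+\epsilon v$. For two choices $v$ and $\tilde v$, the loading spaces satisfy
\[
\rho^2=1-\left(\frac{1+\epsilon^2v'\tilde v}{1+\epsilon^2}\right)^2\ge\frac{\epsilon^2(1-v'\tilde v)}{1+\epsilon^2}\ge\frac{\epsilon^2}8 .
\]
After $F^0$ and $\xi^0$ are revealed, the divergence is at most $2r_2\lambda^2\epsilon^2T$. Fano's inequality applies with $\epsilon=c\min\{1,\sqrt p/(\lambda\sqrt T)\}$. Perturbing $b$ instead of $a$ gives the lower rate $\sqrt p/(\mu\sqrt T)$ for $A_2$.

\smallskip\emph{The term $\mu^{-2}$.} Replace $b$ by $b+\epsilon v$ with $\epsilon=\min(1,\mu^{-2})/3$. The matrix $\mu^2R_2R_2'\otimes L_2L_2'$ changes by a symmetric matrix of norm at most $3\mu^2\epsilon\le1$. Subtract this change from $\Sigma=I$. The new model belongs to $\mathcal G(\theta)$ and has the same law as the old one, while $\cM(L_2)$ has moved by at least $\epsilon/\sqrt2$. This completes the proof of (ii).

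\smallskip\emph{The term $\psi(\theta)$.} We may assume $\mu>0$. The null hypothesis has first column $a$ in $L_1$, and the alternative has $a+\epsilon b$, where
\[
\epsilon=c\min\{1,\psi(\theta)/(\lambda\sqrt T)\},\qquad c\le1 .
\]
The two loading spaces are at least $\epsilon/\sqrt2$ apart. Since $\psi\le\mu$, we have $\lambda\epsilon\le\omega:=\min(\lambda,\mu)$.

Let $[O_1,O_2,O_3]$ be an orthogonal matrix whose blocks have $r_2$, $k_2-r_2$ and $d=p_2-k_2$ columns. Let $\Gamma$ be a $d\times r_2$ matrix of i.i.d.\ $N(0,h)$ entries, with $h=4\theta^2/d$. Under both hypotheses we use the prior
\[
\begin{array}{lll}
R_1=O_1+O_3\Gamma,&R_2=[O_1,O_2],&\text{if }\lambda\le\mu,\\[2pt]
R_1=O_1,&R_2=[O_1+O_3\Gamma,O_2],&\text{if }\lambda>\mu .
\end{array}
\]
In both cases $\theta_2=s/\sqrt{1+s^2}$, where $s$ is the smallest singular value of $\Gamma$. By the law of large numbers, all singular values of $\Gamma$ lie in $[3\theta/2,5\theta/2]$ with probability tending to one, uniformly in $\theta$. On this event the model belongs to $\mathcal G(\theta)$. It therefore suffices to bound the divergence between the two mixtures by $1/8$.

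Let $X$ be the $Tp_1\times r_2$ matrix that stacks the $\lambda L_1F_t^0$. Let $N$ stack the first $r_2$ columns of the $\mu L_2\xi_t^0$. Under the alternative, $X$ increases by the matrix $\Delta$ that stacks $\lambda\epsilon b$ times the first row of $F_t^0$. Thus $E\|\Delta\|_F^2=r_2\lambda^2\epsilon^2T$.

Reveal $F^0$ and $X+N$. Since $b$ is a column of $L_2$, the change in $X+N$ given $F^0$ is a mean shift of independent $N(0,\mu^2)$ coordinates. The revealed variables thus contribute $E\|\Delta\|_F^2/(2\mu^2)$ to the divergence. Given them, the $Y_tO_1$ and $Y_tO_2$ have the same law under both hypotheses and are independent of the $Y_tO_3$. The matrix that stacks the $Y_tO_3$ has $d$ independent columns with law $N(0,I+hKK')$. Here $K=X$ if $\lambda\le\mu$, and $K=(X+N)-X$ if $\lambda>\mu$. For given values of the revealed variables, the two hypotheses give matrices $K_0$ and $K_1=K_0\pm\Delta$.

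We bound the divergence for one column in two ways. Revealing the corresponding row of $\Gamma$ gives the bound $h\|\Delta\|_F^2/2$. Alternatively, put $\Sigma_i=I+hK_iK_i'\succeq I$. The sum of the two directed divergences is
\[
\tfrac12\tr\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}
\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2\le\tfrac12h^2\|\Delta\|_F^2(2\|K_0\|_F+\|\Delta\|_F)^2 .
\]
Under the null hypothesis, Gaussian moments give $E\|K_0\|_F^4\lesssim(\omega^2T)^2$ and $E\|\Delta\|_F^4\lesssim(\lambda^2\epsilon^2T)^2\le(\omega^2T)^2$. By the chain rule and the Cauchy--Schwarz inequality, the total divergence is at most
\[
C\lambda^2\epsilon^2T\left\{\frac1{\mu^2}+\min\left(\theta^2,\frac{\theta^4\omega^2T}p\right)\right\}\le\frac{C'\lambda^2\epsilon^2T}{\psi(\theta)^2}\le C'c^2 .
\]
This is at most $1/8$ for small $c$, which completes the proof of (i).

\smallskip\emph{Part (iii).} Keep the two choices of $L_1$, now with $\epsilon=c\min\{1,\mu/(\lambda\sqrt T)\}$. Let $O_4$ be the first $r_2$ columns of $O_3$, and take $R_1=P_1=O_1$ and $R_2=[(O_1+O_4)/\sqrt2,O_2]$. Then $\theta_2=1/\sqrt2$. The stacked series $Y_tP_1$ is $X+N/\sqrt2$ plus independent noise. Revealing $F^0$ and $X+N/\sqrt2$ bounds the divergence by $r_2\lambda^2\epsilon^2T/\mu^2$, which is at most $1/8$ for small $c$. $\Box$

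\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20, 46--63.
\item Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics}, 46, 60--89.
\item Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.
\item Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association}, 118, 1038--1055.
\item Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. \emph{Journal of the American Statistical Association}, 117, 94--116.
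\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications}, 13, 691--696.
\item Gao, Z. and Tsay, R. S. (2023). Denoising and multilinear projected-estimation of high-dimensional matrix-variate factor time series. arXiv:2309.02674.
\item Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024a). Tensor factor model estimation by iterative projection. \emph{Annals of Statistics}, 52, 2641--2667.
\item Han, Y., Yang, D., Zhang, C.-H. and Chen, R. (2024b). CP factor model for dynamic tensors. \emph{Journal of the Royal Statistical Society, Series B}, 86, 1383--1413.
\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika}, 98, 901--918.
\item Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.
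\item Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
\item Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series. \emph{Journal of the Royal Statistical Society, Series B}, 51, 157--213.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{Advances in Neural Information Processing Systems}, 26.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics}, 208, 231--248.
\item Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
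\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{Journal of Econometrics}, 229, 201--217.
\item Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Transactions on Information Theory}, 64, 7311--7338.
\end{list}

\end{document}
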